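# SHARP CONVERGENCE CONDITIONS FOR THE UNDAMPED SEMISMOOTH NEWTON METHOD FOR A SCALAR FRICTION PROBLEM WITH A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for the regularized simplified friction problem is known to converge locally, and to converge globally if $\gamma\|C\|<1$, where $\gamma$ is the regularization parameter and $C$ the Neumann-to-Dirichlet operator. Both statements are sharpened for symmetric coercive forms that satisfy a maximum principle, on Lipschitz domains of any dimension $n\ge2$. An explicit constant $\kappa\le\|C\|$ is found such that the method converges for all data and initializations if $\gamma\kappa<1$, and fails for some load if $\gamma\kappa>1$. For every $\gamma$, convergence is proved under a computable condition on the initial residual, with an optimal constant and without strict complementarity. Finally, if reversals of the slip direction are postponed according to a fixed schedule, the resulting active set method converges globally and superlinearly for every $\gamma$, with no damping.

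**Key words.** friction problem, semismooth Newton method, primal-dual active set algorithm, maximum principle, global convergence

**AMS subject classifications.** 49M15, 65K15, 74M10

## 1. Introduction

We study when Newton's method with full steps solves the simplified friction problem

$$\text{(P)}\qquad \min_{y\in Y}\ \frac12a(y,y)-(f,y)_{L^2(\Omega)}+g\int_{\Gamma_f}|\tau y|\,dx .$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The set $\Gamma_0\subset\Gamma$ is relatively open, possibly empty, and has a relative boundary of measure zero, while $\Gamma_f:=\Gamma\setminus\Gamma_0$ has positive measure. The space $Y$ consists of the functions in $H^1(\Omega)$ that vanish on $\Gamma_0$, $\tau$ is the trace on $\Gamma_f$, $g>0$, and $f\in L^2(\Omega)$. The form $a$ is symmetric, bounded, and coercive on $Y$. Except in section 4.5 we assume the maximum principle

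$$\text{(M)}\qquad a\big(\min(v,t),(v-t)^+\big)\ge0\quad\text{for all }v\in Y,\ t\ge0 .$$

Condition (M) holds for every form $\int_\Omega (A\nabla y\cdot\nabla v+\mu yv)\,dx$ with bounded measurable coefficients and $\mu\ge0$, and thus for the standard simplified friction problem. It does not cover linear elasticity.

Stadler [14] regularized the dual of (P) with a parameter $\gamma>0$. For the regularized problem he introduced a primal-dual active set algorithm (PDAS) with a parameter $\sigma>0$, which for $\sigma=\gamma^{-1}$ is a semismooth Newton method (SS). He proved that (SS) converges superlinearly in an unspecified neighborhood of the solution [14, Theorem 5.1], and that the same is true of (PDAS) with $\sigma\ge\gamma^{-1}$ if $n=2$ [14, Corollary 5.2]. He further proved that (SS) converges globally if $\gamma\|C\|<1$, where $C$ is the Neumann-to-Dirichlet operator on $L^2(\Gamma_f)$ [14, Theorem 5.4]. Under (M) we improve these results as follows.

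1. *Exact threshold.* Let
$$\kappa:=\sup_{R\subset\Gamma_f,\ |R|>0}\ \operatorname*{ess\,inf}_{R}\,C\chi_R . \tag{1.1}$$
If $\gamma\kappa<1$, then (SS), and (PDAS) with any $\sigma\ge\gamma^{-1}$, converge globally. If $\gamma\kappa>1$, then (SS) fails for some load $f$. This holds for each individual domain and form (Theorem 4.6). One has $\kappa<\|C\|$ unless a characteristic function is a leading eigenfunction of $C$.

2. *Explicit region of convergence for every $\gamma$.* A test that can be evaluated at the initial guess guarantees convergence of (SS), with a superlinear error bound that is independent of $f$ (Theorem 4.2). The constant in the test is optimal. As consequences we obtain a safe increment for continuation in $\gamma$, and local convergence of (PDAS) with $\sigma\ge\gamma^{-1}$ in every dimension.

3. *Unconditional convergence.* For $\sigma\ge\gamma^{-1}$, failure occurs only if a set of positive measure reverses its slip direction infinitely often (Theorem 4.5). Postponing such reversals yields a modified active set method that converges globally for all $\gamma$ and coincides with (SS) after finitely many steps (Theorem 4.7).

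Global results for undamped active set methods have mainly come from two arguments. For a single obstacle and an M-matrix or a maximum principle, the iterates are monotone [8, 9]. As pointed out in [14, section 5.3], monotonicity is lost in the presence of two bounds. The second argument is the decay of a merit function or of the error, which needs smallness or dominance conditions [3, 10, 11, 14]. Under conditions of this kind, Radons and Rump [13] obtain finite termination for absolute value equations. For general P-matrices, cycles occur [4]. The Kantorovich-type theorem of [12] requires the generalized derivative to vary little, which at a kink again restricts $\gamma$. The local theory of [14] was carried over to elasticity in [15]. We know of no earlier improvement of the condition $\gamma\|C\|<1$ for (SS).

With damping, semismooth Newton methods for strongly convex problems converge globally in Hilbert space. See [17] for a line search, [1] for a Levenberg–Marquardt strategy, and [7] for a residual test with damped fallback steps. These results need no maximum principle, but they do not tell when the full-step iteration converges. For M-matrices, nested Newton or policy iterations restore monotonicity by treating the two kinks in separate loops [5, 6]. Our modified method instead updates both active sets in every step. Its prohibition of sign changes is an idea familiar from orthant-wise methods for $\ell^1$ problems [2].

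Our proofs use the pointwise *oscillation* of the future iterates. Although the iterates are not monotone, their oscillation satisfies a linear inequality to which the maximum principle applies.

Section 2 restates the regularized problem and draws consequences from (M). The algorithms are given in section 3 and analyzed in section 4. Section 5 contains examples that show the limits of the results.

## 2. The regularized problem

In this section we write the optimality system as a fixed point equation with an order preserving operator. We denote the norm of $L^q(\Gamma_f)$ by $\|\cdot\|_q$, the inner product of $L^2(\Gamma_f)$ by $(\cdot,\cdot)$, and the operator norm on $L^2(\Gamma_f)$ by $\|\cdot\|$. All sets are measurable, and pointwise statements hold almost everywhere.

### 2.1. Optimality system

For $\lambda\in L^2(\Gamma_f)$ let $y(\lambda)\in Y$ solve
$$a(y,v)-(f,v)_{L^2(\Omega)}+(\lambda,\tau v)=0\quad\text{for all }v\in Y .$$
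Given $\gamma>0$ and $\hat\lambda\in L^2(\Gamma_f)$, the regularized dual problem of [14] is
$$(\mathrm P^*_\gamma)\qquad \max_{|\lambda|\le g}\ -\frac12a(y(\lambda),y(\lambda))-\frac1{2\gamma}\|\lambda-\hat\lambda\|_2^2 .$$
Define $C\phi:=\tau u$, where $u\in Y$ solves $a(u,v)=(\phi,\tau v)$ for all $v\in Y$. This operator is self-adjoint, positive semidefinite, and compact. It is injective because $\tau Y$ is dense in $L^2(\Gamma_f)$. We set
$$K:=\gamma C,\qquad P:=K(I+K)^{-1},\qquad h:=\gamma\tau y(0)+\hat\lambda,\qquad b:=(I-P)h .$$
Then $\|P\|<1$, $(I-P)^{-1}=I+K$, and $(I+K)P=K$.

With every $\lambda$ we associate
$$z:=\gamma\tau y(\lambda)+\hat\lambda=h-K\lambda,\qquad \zeta:=z-\lambda .$$
Indices attached to $\lambda$ carry over to $y$, $z$, and $\zeta$. The multiplier $\xi$ of [14] is $\zeta/\gamma$. The relation $z=h-K\lambda$ is equivalent to
$$z=b+P\zeta . \tag{2.1}$$
If $\Pi$ denotes the projection of $\mathbb R$ onto $[-g,g]$, the unique solution $\lambda_\gamma$ of $(\mathrm P^*_\gamma)$ is characterized by $\lambda_\gamma=\Pi(z_\gamma)$; see [14, (4.11)].

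Fix $p=2(n-1)/(n-2)$ if $n\ge3$, and any $p\in(2,\infty)$ if $n=2$. Put $\beta:=1-2/p$. The trace maps $Y$ boundedly into $L^p(\Gamma_f)$, so $C:L^{p'}(\Gamma_f)\to L^p(\Gamma_f)$ has a finite norm $c_p$. By Hölder's inequality,
$$\|C(\chi_E\phi)\|_p\le c_p|E|^\beta\|\phi\|_p,\qquad \|C(\chi_E\phi)\|_p\le c_p|E|^{\beta/2}\|\phi\|_2 . \tag{2.2}$$
In particular,
$$|R|>0\ \text{ and }\ C\chi_R\ge t\text{ on }R\quad\Longrightarrow\quad t\le c_p|R|^\beta . \tag{2.3}$$

### 2.2. Consequences of the maximum principle

The first lemma is standard; its second part is Stampacchia's truncation argument [16].

**Lemma 2.1.** (a) *The operators $K$ and $P$ preserve order. For $w,\phi\in L^2(\Gamma_f)$,*
$$w\le P(w+\phi)\quad\Longrightarrow\quad w\le K\phi . \tag{2.4}$$
(b) *$C$ is bounded from $L^r(\Gamma_f)$ to $L^\infty(\Gamma_f)$ for $r>\max(2,1/\beta)$. There is an integer $m$ such that $K^m$ and $P^m$ are bounded from $L^2(\Gamma_f)$ to $L^\infty(\Gamma_f)$.*

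*Proof.* (a) We have $P\phi=\tau u$, where $a(u,v)+\gamma(\tau u,\tau v)=\gamma(\phi,\tau v)$ for all $v\in Y$. Let $\phi\le0$ and take $v=u^+$. By (M) with $t=0$ we get $a(u^+,u^+)\le a(u,u^+)\le0$, so $u\le0$. The same argument applies to $C$. For (2.4), apply $I+K$ to the inequality $(I-P)w\le P\phi$.

(b) It suffices to consider finite $r$. Let $C\phi=\tau u$ with $\phi\in L^r(\Gamma_f)$. For $t\ge0$ put $v=(u-t)^+$, $\omega(t)=|\{\tau u>t\}|$, and $\psi(t)=\|\tau v\|_1$. By (M),
$$\|\tau v\|_p^2\le c\,a(v,v)\le c\,(\phi,\tau v)\le c\|\phi\|_r\|\tau v\|_p\,\omega^{1-1/r-1/p}.$$
Hence $\psi\le c\|\phi\|_r\,\omega^{1+\beta-1/r}$. Since $\psi'=-\omega$ and the exponent exceeds one, $\psi$ vanishes at a finite $t$. Arguing likewise for $-u$ gives $C\phi\in L^\infty(\Gamma_f)$, and the closed graph theorem gives boundedness.

Interpolation with $C:L^2\to L^p$ shows that, for $2\le q\le r$, the operator $C$ maps $L^q$ into some $L^{\tilde q}$ with $1/\tilde q\le1/q-\min(\beta/2,1/r)$. Finitely many applications therefore lead from $L^2$ to $L^\infty$. Finally, $P^m=K^m(I+K)^{-m}$. □

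We next compare the constant (1.1) with the norm used in [14].

**Lemma 2.2.** *The supremum in* (1.1) *is attained, and $0<\kappa\le\|C\|\le\|C1\|_\infty$. Moreover, $\kappa=\|C\|$ if and only if some characteristic function is an eigenfunction of $C$ for the eigenvalue $\|C\|$.*

*Proof.* Choose $t>0$ with $(C1,1)>2t|\Gamma_f|$. As $C$ is compact, the functional $(C\phi,\phi)-2t(\phi,1)$ has a maximizer on $\{0\le\phi\le1\}$, and this maximizer $\phi$ is not zero. Optimality gives $C\phi\ge t$ on $R:=\{\phi>0\}$. Since $C\chi_R\ge C\phi$, we obtain $\kappa\ge t$.

Now take sets $R_j$ with $C\chi_{R_j}\ge t_j$ on $R_j$ and $0<t_j\uparrow\kappa$. The decreasing sets $U_i:=\bigcup_{j\ge i}R_j$ satisfy $C\chi_{U_i}\ge t_i$ on $U_i$. By (2.3) their intersection $R$ has positive measure, and in the limit $C\chi_R\ge\kappa$ on $R$. It follows that
$$\kappa|R|\le(C\chi_R,\chi_R)\le\|C\|\,|R| .$$
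If $\kappa=\|C\|$, then $\chi_R$ maximizes the Rayleigh quotient and is an eigenfunction. The converse is immediate. Finally, $C$ has norm $\|C1\|_\infty$ on $L^\infty$ and, by symmetry, on $L^1$. Interpolation gives $\|C\|\le\|C1\|_\infty$. □

## 3. Algorithms for the solution of $(\mathrm P^*_\gamma)$

All methods in this section solve one linear problem per iteration. Given disjoint sets $\mathcal A_+,\mathcal A_-\subset\Gamma_f$ with complement $\mathcal I$, the problem is to find $\lambda$ such that
$$\lambda=\pm g\ \text{ on }\mathcal A_\pm,\qquad \zeta=0\ \text{ on }\mathcal I . \tag{3.1}$$

**Lemma 3.1.** *Problem* (3.1) *has a unique solution $\lambda$. For any $\bar\lambda\in L^2(\Gamma_f)$ define the defect $\varepsilon:=\bar\lambda\mp g$ on $\mathcal A_\pm$ and $\varepsilon:=-\bar\zeta$ on $\mathcal I$. Then*
$$|z-\bar z|\le K|\varepsilon|,\qquad |\lambda-\bar\lambda|\le(I+K)|\varepsilon| .$$

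*Proof.* Let $\theta:=1-\chi_{\mathcal I}$. Condition (3.1) says that $\zeta=\theta z-g(\chi_{\mathcal A_+}-\chi_{\mathcal A_-})$. Thus (2.1) becomes a fixed point equation for a contraction; this does not require (M). Further, $\zeta-\bar\zeta=\theta(z-\bar z)+\varepsilon$. Hence $|z-\bar z|\le P(|z-\bar z|+|\varepsilon|)$, and (2.4) gives the first estimate. The second follows from $\lambda-\bar\lambda=(1-\theta)(z-\bar z)-\varepsilon$. □

Taking $\bar\lambda=0$ shows that, whatever the sets are,
$$|z-h|\le K(g+|h|). \tag{3.2}$$

### 3.1. The primal-dual active set and semismooth Newton methods

With $\alpha:=\sigma\gamma$, the algorithm of [14] reads as follows.

**Algorithm 1: (PDAS)**

1. Choose $\lambda^0\in L^2(\Gamma_f)$ and set $k:=0$.
2. Set $\mathcal A_\pm^{k+1}:=\{\pm(\zeta^k+\alpha\lambda^k)>\alpha g\}$.
3. Let $\lambda^{k+1}$ solve (3.1) for these sets, increase $k$, and return to step 2.

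The method (SS) is the case $\alpha=1$, in which $\mathcal A_\pm^{k+1}=\{\pm z^k>g\}$.

Let $k\ge1$. By (3.1), a point of $\mathcal A_\mp^k$ enters $\mathcal A_\pm^{k+1}$ if and only if $\pm z^k>(2\alpha-1)g$. Any other point enters $\mathcal A_\pm^{k+1}$ if and only if $\pm z^k>g$. Therefore
$$\{\pm z^k>g\}\setminus\mathcal A_\mp^k\ \subset\ \mathcal A_\pm^{k+1}\ \subset\ \{\pm z^k>g\}\qquad(\alpha\ge1,\ k\ge1). \tag{3.3}$$

We call a countable family of functions *free of reversals* if, at almost every point, it does not contain both a value above $g$ and a value below $-g$. This is the case whenever any two members differ by at most $2g$. By (3.3), for $\alpha\ge1$ and $k\ge2$ the step of (PDAS) from $\lambda^k$ is a step of (SS) whenever $\{z^{k-1},z^k\}$ is free of reversals.

### 3.2. A method with postponed reversals

Fix integers $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\to\infty$, for instance $k_j=j^2$. Between two consecutive indices $k_j$, each point may slip in only one direction.

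**Algorithm 2: (SSP)**

1. Choose $\lambda^0\in L^2(\Gamma_f)$ and set $k:=0$.
2. With $j$ such that $k_j\le k<k_{j+1}$, set
$$\mathcal A_\pm^{k+1}:=\{\pm z^k>g\}\setminus\bigcup_{k_j<i\le k}\mathcal A_\mp^{i}.$$
3. Let $\lambda^{k+1}$ solve (3.1) for these sets, increase $k$, and return to step 2.

This method uses no step size, no merit function, and no estimate of a constant.

## 4. Convergence analysis

We first analyze an auxiliary iteration and then deduce the local and global results. We say that a method *converges superlinearly* if $\lambda^k$ converges q-superlinearly in $L^2(\Gamma_f)$ and $y^k$ converges q-superlinearly in $Y$. The limit is the solution of $(\mathrm P^*_\gamma)$ unless stated otherwise.

### 4.1. Problems with a prescribed slip direction

Let $s:\Gamma_f\to\{-1,1\}$ be measurable and put $\Pi_s(z):=s\min(sz,g)$. The map
$$\Phi_s(z):=b+P(z-\Pi_s(z))$$
is a contraction on $L^2(\Gamma_f)$. Its fixed point $z_s$ is associated with $\lambda_s:=\Pi_s(z_s)$. By the *$s$-iteration* we mean the method that solves (3.1) with
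$$\mathcal A_\pm^{k+1}=\{s=\pm1\}\cap\{\pm z^k>g\}.$$
Thus
$$\zeta^{k+1}=\chi_{\{sz^k>g\}}(z^{k+1}-sg),\qquad \zeta_s=\chi_{\{sz_s>g\}}(z_s-sg). \tag{4.1}$$
For constant $s$ this is the monotone iteration of [8, 9]. For general $s$ the iterates need not be monotone.

Let $J_k(x)$ be the smallest closed interval that contains $z_s(x)$ and all $z^j(x)$ with $j\ge k$, and let $w_k(x)$ be its length. The intervals are nested, and $w_k\in L^2(\Gamma_f)$ by (3.2).

**Proposition 4.1.** *For all $\gamma$, $s$, and $\lambda^0$, the $s$-iteration converges superlinearly to $\lambda_s$. There are pairwise disjoint sets $E_0,E_1,\dots$ such that*
$$w_{k+1}\le Pw_k,\qquad w_{k+1}\le K(\chi_{E_k}w_k)\qquad(k\ge0). \tag{4.2}$$
*Furthermore,*
$$w_0\le K|\lambda^0-\Pi_s(z^0)|,\qquad w_0\le(I+K)|z^0-z_s| . \tag{4.3}$$

*Proof. Step 1.* Define $E_k:=\{x: s(x)g\in J_k(x)\setminus J_{k+1}(x)\}$. These sets are disjoint because the intervals are nested. Fix a point and consider the numbers $\zeta_s,\zeta^{k+1},\zeta^{k+2},\dots$ there. We distinguish three cases.

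- If $sg\notin J_k$, the characteristic functions in (4.1) that define these numbers all agree. The numbers are then all zero, or they all lie in $J_{k+1}-sg$.
- If $sg\in J_{k+1}$, the interval $J_{k+1}-sg$ contains zero and hence all of the numbers.
- On $E_k$, the same is true of the interval $J_k-sg$.

Any two of the numbers therefore differ by at most $w_{k+1}+\chi_{E_k}(w_k-w_{k+1})$. We apply (2.1) to each pair, use that $P$ preserves order, and take the countable supremum. This gives
$$w_{k+1}\le P\big(w_{k+1}+\chi_{E_k}(w_k-w_{k+1})\big).$$
The right-hand side is at most $Pw_k$. By (2.4) we also get
$$w_{k+1}\le K\big(\chi_{E_k}(w_k-w_{k+1})\big), \tag{4.4}$$
and (4.2) follows. Since $\|P\|<1$, the functions $w_k$ decrease to zero.

*Step 2.* We have $w_0-w_1\le|z^0-z_s|$, because $z_s\in J_1$. Together with (4.4) for $k=0$, this proves the second bound in (4.3).

For the first bound let $r:=\lambda^0-\Pi_s(z^0)$, so that $\zeta^0+r=\chi_{\{sz^0>g\}}(z^0-sg)$. Distinguishing the cases $sg\in J_0$ and $sg\notin J_0$ as above, we see that $\zeta_s,\zeta^0+r,\zeta^1,\zeta^2,\dots$ lie in an interval of length $w_0$. Thus $w_0\le P(w_0+|r|)$, and (2.4) applies.

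*Step 3.* We apply Lemma 3.1 with $\bar\lambda=\lambda_s$ to the step from $\lambda^k$. The defect vanishes where the conditions $sz^k>g$ and $sz_s>g$ are both true or both false. Elsewhere its modulus is $|z_s-sg|\le|z^k-z_s|$. Hence $|\varepsilon|\le\chi_{F_k}|z^k-z_s|$, where the sets $F_k:=\{0<|z_s-sg|\le w_k\}$ decrease to a null set. It follows that
$$\|\lambda^{k+1}-\lambda_s\|_2\le(1+\|K\|)\,|F_k|^{\beta/2}\,\|z^k-z_s\|_p .$$
Since $\|z^k-z_s\|_p\le c\|y^k-y_s\|_Y\le c'\|\lambda^k-\lambda_s\|_2$ for every $k$, both sequences converge superlinearly. □

We call $s$ *compatible* with a family of functions if $sz\ge-g$ for each member $z$. A countable family has a compatible $s$ exactly when it is free of reversals. If $s$ is compatible with $z^k$, then $\Pi_s(z^k)=\Pi(z^k)$, and (SS) and the $s$-iteration take the same step from $\lambda^k$.

Suppose that $s$ is compatible with all iterates of (SS). Then $sz_s\ge-g$ in the limit, and so $z_s=z_\gamma$. Consequently,
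$$\text{(SS) converges superlinearly whenever its iterates are free of reversals.} \tag{4.5}$$

### 4.2. Local convergence with an explicit radius

The bounds (4.3) allow us to exclude reversals in advance.

**Theorem 4.2.** *Assume* (M), *let $\gamma>0$ be arbitrary, and suppose that one of the inequalities*
$$\gamma C|\lambda^0-\Pi(z^0)|\le2g, \tag{4.6a}$$
$$(I+\gamma C)|z^0-z_\gamma|\le2g \tag{4.6b}$$
*holds on $\Gamma_f$. Then the iterates of* (SS) *are free of reversals and converge superlinearly. For all $k\ge1$,*
$$|z^k-z_\gamma|\le2g\,P^k1,\qquad \|z^k-z_\gamma\|_p\le2g\,|\Gamma_f|^{1/p}\left(\frac{\gamma c_p|\Gamma_f|^\beta}{k^\beta}\right)^k . \tag{4.7}$$

*Proof.* Let $\mathcal Z_N$ consist of $z^0,\dots,z^N$ and, in case (4.6b), also of $z_\gamma$. We show by induction that any two members of $\mathcal Z_N$ differ by at most $2g$. This is clear for $N=0$.

Suppose that it holds for $N$, and choose $s$ compatible with $\mathcal Z_N$. Then $z^0,\dots,z^{N+1}$ are the first iterates of the $s$-iteration from $\lambda^0$. Moreover $\Pi_s(z^0)=\Pi(z^0)$, and in case (4.6b) we have $z_s=z_\gamma$. In both cases (4.3) yields $w_0\le2g$ for this $s$-iteration. This proves the claim for $N+1$.

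Hence some $s$ is compatible with all iterates, and (4.5) applies. For this $s$ we have $z_s=z_\gamma$ and again $w_0\le2g$. The first bound in (4.7) now follows from (4.2). By (4.2) and (2.2),
$$\|w_k\|_p\le\|w_0\|_p\prod_{j<k}\gamma c_p|E_j|^\beta .$$
Since the $E_j$ are disjoint, the inequality of arithmetic and geometric means gives $\prod_{j<k}|E_j|\le(|\Gamma_f|/k)^k$. This proves the second bound. □

Once $z^0$ is known, (4.6a) can be checked with one linear solve. No assumption on the set $\{|z_\gamma|=g\}$ is made. Section 5.1 shows that the constant $2$ cannot be increased in either inequality.

In [14, section 6.2], continuation in $\gamma$ was found to work only for moderate increments. The next result provides an increment that is safe for every load.

**Corollary 4.3.** *Assume* (M) *and $\hat\lambda=0$. If $0<\gamma_0<\gamma\le\gamma_0+2/\|C1\|_\infty$, then* (SS) *for $(\mathrm P^*_\gamma)$, started at $\lambda^0=\lambda_{\gamma_0}$, converges superlinearly and satisfies* (4.7).

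*Proof.* With $v:=\tau y(\lambda^0)$ we have
$$|\lambda^0-\Pi(z^0)|=|\Pi(\gamma_0v)-\Pi(\gamma v)|\le g(1-\gamma_0/\gamma).$$
This implies (4.6a). □

We can also remove the restriction $n=2$ from [14, Corollary 5.2] and make the radius independent of the data.

**Corollary 4.4.** *Assume* (M) *and $\sigma\ge\gamma^{-1}$. There is a $\delta>0$, independent of $f$, $g$, and $\hat\lambda$, such that* (PDAS) *converges superlinearly whenever $\|\lambda^0-\lambda_\gamma\|_2\le\delta g$. From some index on, its iterates are then free of reversals.*

*Proof.* Below, $c$ denotes constants independent of $f$, $g$, and $\hat\lambda$. Let $e^k:=|z^k-z_\gamma|$, and let $\varepsilon^k$ be the defect of $\lambda_\gamma$ for the sets $\mathcal A_\pm^{k+1}$. Put $u:=\zeta+\alpha\lambda$. Then $\lambda_\gamma=\Pi(u_\gamma/\alpha)$, and $|\zeta_\gamma|$ is the distance from $u_\gamma$ to $[-\alpha g,\alpha g]$. Hence $|\varepsilon^k|\le|u^k-u_\gamma|$, and Lemma 3.1 gives
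$$\|\lambda^{k+1}-\lambda_\gamma\|_2\le c\|\lambda^k-\lambda_\gamma\|_2\qquad(k\ge0).$$

Now let $k\ge2$ and use (3.3). On the active sets, $\varepsilon^k=\Pi(z_\gamma)-\Pi(z^k)$. On the inactive set, the interval between $z^{k-1}$ and $z^k$ meets $[-g,g]$, and $|\varepsilon^k|$ is the distance from $z_\gamma$ to $[-g,g]$. In both cases $|\varepsilon^k|\le e^k+e^{k-1}$, so
$$e^{k+1}\le K(e^k+e^{k-1}).$$

For $k=2m+2$, both $e^{k-1}$ and $e^k$ are thus bounded by finite sums of terms $K^ie^j$ with $i\ge m$ and $j\in\{1,2\}$. By Lemma 2.1(b), both are at most $c\delta g$. For small $\delta$ it follows that $|z^k-z^{k-1}|\le2g$ and that $z^k$ satisfies (4.6b). The iterates of (SS) from $\lambda^k$ are free of reversals by Theorem 4.2. By the last remark in section 3.1, (PDAS) produces the same iterates. □

### 4.3. The exact threshold for global convergence

In [14, section 6.2], divergence of (SS) was observed together with points that move back and forth between the two active sets. We show that no other kind of failure is possible.

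**Theorem 4.5.** *Assume* (M), *let $\gamma>0$, $\sigma\ge\gamma^{-1}$, and let $\lambda^0$ be arbitrary. Let $R$ be the set of points that, in* (PDAS), *belong to $\mathcal A_+^k$ for infinitely many $k$ and also to $\mathcal A_-^k$ for infinitely many $k$. Then* (PDAS) *converges to $\lambda_\gamma$ if and only if $|R|=0$, and in that case it converges superlinearly. Moreover,*
$$\gamma C\chi_R\ge1\quad\text{and}\quad|h|\le g(\gamma C1-1)\qquad\text{on }R. \tag{4.8}$$

*Proof. Step 1.* For $k\ge1$ put
$$\underline z_k:=\inf_{j\ge k}z^j,\qquad \overline z_k:=\sup_{j\ge k}z^j,\qquad v_k:=\overline z_k-\underline z_k .$$
By (3.2) these functions have a common bound in $L^2(\Gamma_f)$. They converge monotonically to limits $\underline z$, $\overline z$, and $v$. Let $R_k$ be the set of points that lie in $\mathcal A_+^i\cap\mathcal A_-^j$ for some $i,j\ge k+1$. The sets $R_k$ decrease to $R$, and (3.3) gives
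$$v_k\ge2g\quad\text{on }R_k . \tag{4.9}$$

We claim that
$$\underline z_k-g\le\zeta^j\le\overline z_k+g\qquad(j\ge k+2). \tag{4.10}$$
On $\mathcal A_\pm^j$ this follows from $\zeta^j=z^j\mp g$. On $\mathcal I^j$ we have $\zeta^j=0$, and by (3.3) the interval between $z^{j-2}$ and $z^{j-1}$ meets $[-g,g]$. Thus $\underline z_k\le g$ and $\overline z_k\ge-g$ there, which proves (4.10).

*Step 2.* Consider a point outside $R_k$. By symmetry, suppose that it lies in no $\mathcal A_-^j$ with $j\ge k+1$. Then (3.3) gives
$$\zeta^j=\chi_{\{z^{j-1}>g\}}(z^j-g)\qquad(j\ge k+2).$$
These numbers all vanish if $\overline z_k\le g$, and otherwise they all lie in $[\underline z_k-g,\overline z_k-g]$. So they differ by at most $v_k$. On $R_k$, the numbers $\zeta^j$ with $j\ge k+2$ differ by at most $v_k+2g$, by (4.10). Using (2.1) and (4.9), we obtain
$$v_{k+2}\le P(v_k+2g\chi_{R_k})\le2Pv_k . \tag{4.11}$$

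Letting $k\to\infty$ and applying (2.4) yields $v\le2gK\chi_R$. Since $v\ge2g$ on $R$, the first inequality in (4.8) follows.

Similarly, (2.1) and (4.10) give $\overline z\le b+P(\overline z+g)$, and hence $\overline z\le h+gK1$. In the same way $\underline z\ge h-gK1$. On $R$ we have $\overline z\ge g$ and $\underline z\le-g$, which gives the second inequality in (4.8).

*Step 3.* If $|R|=0$, then $v=0$ and $\|v_k\|_2\to0$. By (4.11), $v_{k+2m}\le2^mP^mv_k$, so Lemma 2.1(b) shows that $\|v_k\|_\infty\to0$. From some index on, the iterates are therefore free of reversals and are iterates of (SS). Superlinear convergence follows from (4.5).

Conversely, if $\lambda^k\to\lambda_\gamma$, then Corollary 4.4 and (3.3) show that $|R|=0$. □

**Theorem 4.6.** *Assume* (M), *and let $\kappa$ be given by* (1.1).

(a) *If $\gamma\kappa<1$, then* (PDAS) *with any $\sigma\ge\gamma^{-1}$, and in particular* (SS), *converges superlinearly for all $f$, $g$, $\hat\lambda$, and $\lambda^0$.*

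(b) *If $\gamma\kappa>1$, then for every $g>0$ and $\hat\lambda\in L^2(\Gamma_f)$ there is an $f\in L^2(\Omega)$ such that* (SS), *started at $\lambda^0\equiv g$, does not converge.*

*Proof.* If the set $R$ of Theorem 4.5 had positive measure, (4.8) would give $\gamma\kappa\ge1$. This proves (a). We prove (b) in two steps.

*Step 1: a cycle for a special $h$.* Let $t:=\gamma\kappa>1$. By Lemma 2.2 there is a set $R$ of positive measure with $K\chi_R\ge t$ on $R$. Choose $\delta$ with $2g/(1+t)<\delta\le g$, and define
$$z_*:=\begin{cases}g-\delta&\text{on }R,\\ 2g+g\|K1\|_\infty&\text{on }\Gamma_f\setminus R,\end{cases}\qquad h_*:=z_*+K\Pi(z_*).$$
For $h=h_*$ we have $z_\gamma=z_*$ and $\lambda_\gamma=g-\delta\chi_R$. The multipliers $\lambda'\equiv g$ and $\lambda'':=g-2g\chi_R$ have
$$z'=z_*-\delta K\chi_R,\qquad z''=z_*+(2g-\delta)K\chi_R .$$
Both functions are at least $2g$ outside $R$. On $R$,
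$$z'\le g-(1+t)\delta<-g,\qquad z''\ge tg>g .$$
Hence (SS) alternates between $\lambda'$ and $\lambda''$. Denote this orbit by $\lambda_*^k$, $z_*^k$. It is bounded in $L^\infty(\Gamma_f)$, and $|z_*^k|\ge g+\epsilon_0$ for some $\epsilon_0>0$.

*Step 2: perturbation.* As $f$ ranges over $L^2(\Omega)$, the functions $y(0)$ form a dense subset of $Y$. So the functions $h$ are dense in $L^2(\Gamma_f)$. Given a small $\eta>0$, choose $f$ with $\|h-h_*\|_2\le\eta$. We show that the iterates for this $f$ satisfy
$$\|z^k-z_*^k\|_2\le2\eta\qquad(k\ge0). \tag{4.12}$$

This holds for $k=0$. If it holds for $k$, then the partitions predicted by $z^k$ and $z_*^k$ agree outside a set $F$ with $|F|\le4\eta^2/\epsilon_0^2$. Apply Lemma 3.1 with $\bar\lambda=\lambda_*^{k+1}$, for which $\bar z=z_*^{k+1}+h-h_*$. The defect vanishes outside $F$ and is bounded by $c+|h-h_*|$ on $F$. Its $L^2$ norm is therefore at most $c\eta$, and (2.2) gives
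$$\|z^{k+1}-z_*^{k+1}\|_2\le\eta+c\,\eta^{1+\beta},$$
with $c$ independent of $k$ and $\eta$. This proves (4.12) for small $\eta$. If in addition $4\eta<\|z'-z''\|_2$, the sequence $z^k$ cannot converge. □

We do not decide the borderline case $\gamma\kappa=1$.

Theorem 4.5 also gives global convergence above the threshold for particular data. By (2.3) and (4.8), it suffices that
$$\gamma c_p\,\big|\{|h|\le g(\gamma C1-1)\}\big|^\beta<1 .$$
For any fixed $\gamma$ and any $h$ that is nonzero almost everywhere, this holds once $g$ is small enough.

### 4.4. Global convergence of (SSP)

Postponing reversals removes the restriction on $\gamma$.

**Theorem 4.7.** *Assume* (M). *For all $\gamma>0$, $f$, $g$, $\hat\lambda$, and $\lambda^0$, the method* (SSP) *converges superlinearly. From some index $k_j$ on it coincides with* (SS), *and* (4.7) *holds with the iterations counted from $k_j$.*

*Proof.* Put $T_i:=P+2P^i(I+K)$ for $i\ge1$, and $N_j:=k_{j+1}-k_j$.

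*Step 1.* We claim that for $u\in L^2(\Gamma_f)$,
$$|z^{k_j}-z_\gamma|\le u\ \text{ and }\ Pu\le u\quad\Longrightarrow\quad|z^{k_{j+1}}-z_\gamma|\le T_{N_j}u . \tag{4.13}$$
Let $s=-1$ at the points that enter $\mathcal A_-^i$ for some $i$ with $k_j<i\le k_{j+1}$, and $s=1$ elsewhere. No point enters active sets of both signs in this range. By the rule in Algorithm 2, these $N_j$ steps are therefore steps of the $s$-iteration, and $sz^{k_j}\ge-g$.

To locate $z_s$, let $z$ satisfy $|z-z_\gamma|\le u$. We show that
$$|z-\Pi_s(z)-\zeta_\gamma|\le u . \tag{4.14}$$
Where $sz_\gamma\ge-g$, we have $\zeta_\gamma=z_\gamma-\Pi_s(z_\gamma)$, and (4.14) holds because $z\mapsto z-\Pi_s(z)$ is nonexpansive. At any other point we may assume by symmetry that $s=1$. Then $z_\gamma<-g\le z^{k_j}$, and
$$0\le(z-g)^+-(z_\gamma+g)=\max(-g-z_\gamma,\ z-z_\gamma-2g)\le u .$$
This proves (4.14).

By (2.1) we obtain $|\Phi_s(z)-z_\gamma|\le Pu\le u$. So the contraction $\Phi_s$ leaves the closed set $\{z:|z-z_\gamma|\le u\}$ invariant, and its fixed point satisfies $|z_s-z_\gamma|\le Pu$. In particular $|z^{k_j}-z_s|\le2u$. Proposition 4.1 now gives
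$$|z^{k_{j+1}}-z_s|\le2P^{N_j}(I+K)u ,$$
and (4.13) follows.

*Step 2.* Define $u_0:=(I+K)|z^0-z_\gamma|$ and $u_{j+1}:=T_{N_j}u_j$. Then $Pu_0=K|z^0-z_\gamma|\le u_0$. The operators $T_i$ preserve order and commute with $P$, so $Pu_j\le u_j$ for all $j$. By (4.13), $|z^{k_j}-z_\gamma|\le u_j$ for all $j$.

Since $N_j\to\infty$, we have $\|T_{N_j}\|\to\|P\|<1$, and thus $\|u_j\|_2\to0$. Each $T_i$ is the product of $P$ and an operator of norm at most $3+2\|K\|$ that commutes with $P$. Lemma 2.1(b) therefore gives $\|u_{j+m}\|_\infty\le c\|u_j\|_2\to0$.

Hence $z^{k_j}$ satisfies (4.6b) for some $j$. By Theorem 4.2, the iterates of (SS) from $\lambda^{k_j}$ are free of reversals. From this index on, the subtraction in step 2 of Algorithm 2 removes no points, and the two methods coincide. □

### 4.5. Forms without a maximum principle

Without (M), a suitable choice of $\sigma$ still enlarges the range $\gamma\|C\|<1$ to $\gamma\|C\|<3$. The argument adapts the known error estimate for the Newton method for absolute value equations [3].

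**Proposition 4.8.** *Let $a$ be symmetric, bounded, and coercive. If $\sigma\gamma<2$ and $\gamma\|C\|<2\sigma\gamma-1$, then the iterates of* (PDAS) *converge r-linearly to $\lambda_\gamma$ in $L^2(\Gamma_f)$ from every $\lambda^0$.*

*Proof.* Put $u:=\alpha\lambda+\zeta$ and $v:=\alpha\lambda-\zeta$. The function $N(u):=2\alpha\Pi(u/\alpha)-u$ is nonexpansive. The solution satisfies $v_\gamma=N(u_\gamma)$, and a step of (PDAS) reads
$$v^{k+1}=N(u^k)\pm(u^{k+1}-u^k),$$
with the plus sign on $\mathcal I^{k+1}$ and the minus sign elsewhere. Therefore
$$\|v^{k+1}-v_\gamma\|_2\le2\|u^k-u_\gamma\|_2+\|u^{k+1}-u_\gamma\|_2 .$$
With $H:=I+K$ we have $u-u_\gamma=(\alpha-H)(\lambda-\lambda_\gamma)$ and $v-v_\gamma=(\alpha+H)(\lambda-\lambda_\gamma)$. The spectrum of $H$ is a compact subset of $(\alpha/2,2\alpha)$, so $q:=\|(\alpha-H)(\alpha+H)^{-1}\|<1/3$. Consequently $\|u^k-u_\gamma\|_2$ contracts by the factor $2q/(1-q)<1$. It follows that $v^k$, and hence $\lambda^k$, converges r-linearly. □

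## 5. Examples

In this section $\Omega$ is the unit ball, $\Gamma_f=\Gamma$, and
$$a(y,v)=\int_\Omega(\nabla y\cdot\nabla v+\mu yv)\,dx$$
with a constant $\mu>0$. By symmetry $C1$ is constant, so Lemma 2.2 gives $C1=\kappa=\|C\|$. We write $t:=\gamma\|C\|$.

### 5.1. Example 1: the constant in Theorem 4.2

Let $t>1$ and $2g/(1+t)<\delta<\delta'\le g$. Take $\hat\lambda=0$ and the constant load $f=\mu(1+t)(g-\delta)/\gamma$. This is the situation of Step 1 in the proof of Theorem 4.6, with $R=\Gamma$ and $z_\gamma=\lambda_\gamma=g-\delta$.

For $\lambda^0:=g-\delta-\delta'/t$ we have $z^0=g-\delta+\delta'>g$. Thus $\lambda^1=g$, and from then on (SS) alternates between $g$ and $-g$. The left-hand sides of (4.6a) and (4.6b) are
$$t\delta+\delta'\qquad\text{and}\qquad(1+t)\delta' .$$
Both tend to $2g$ as $\delta$ and $\delta'$ decrease to $2g/(1+t)$. So on the ball the constant $2$ is optimal for every $\gamma$ above the threshold.

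### 5.2. Example 2: no choice of $\sigma$ makes (PDAS) unconditionally convergent

In the experiments of [14], (PDAS) with $\sigma=1$ always found the solution. We show that for $n=2$, any $t>7$, and any $\sigma>0$, the method has a cycle for $f=0$, $g=1$, and a suitable bounded $\hat\lambda$.

If $2\alpha-1<t$, take $\hat\lambda=0$. Then $\lambda=\pm1$ gives $z=\mp t$, and (PDAS) alternates between these two multipliers.

Now let $2\alpha-1\ge t$ and put $\vartheta:=t/7>1$. Split the circle into sets $S_0,S_+,S_-$ of relative measures $3/7$, $2/7$, $2/7$, each invariant under rotation by $2\pi/M$. Let $\hat\lambda$ take the values $0$, $4$, $-4$ on them.

We first replace $K$ by the operator $K_0$ that maps a function to $t$ times its mean. Every iterate then has the form $z=\hat\lambda+d$ with a constant $d$. Solving (3.1) for four partitions gives the following values.

| Partition | $S_0$ | $S_+$ | $S_-$ | $d$ |
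|---|---|---|---|---|
| 1 | $\mathcal I$ | $\mathcal I$ | $\mathcal A_-$ | $-6\vartheta/(1+5\vartheta)$ |
| 2 | $\mathcal A_-$ | $\mathcal A_+$ | $\mathcal A_-$ | $3\vartheta$ |
| 3 | $\mathcal I$ | $\mathcal A_+$ | $\mathcal I$ | $6\vartheta/(1+5\vartheta)$ |
| 4 | $\mathcal A_+$ | $\mathcal A_+$ | $\mathcal A_-$ | $-3\vartheta$ |

We apply the rule stated before (3.3). For partition 1 we have $-6/5<d<-1$, so the rule produces partition 2. For partition 2, the values $3\vartheta$ on $S_0$ and $3\vartheta-4$ on $S_-$ lie in $(-1,2\alpha-1)$. Both sets become inactive while $S_+$ stays in $\mathcal A_+$, which gives partition 3. By symmetry, partition 3 leads to 4, and 4 leads back to 1. All inequalities used here are strict.

It remains to return to $K$. The operator $C$ is diagonal in the Fourier basis. Since $a$ dominates the Dirichlet integral, the eigenvalue of $C$ at frequency $j\ne0$ is at most $1/|j|$. For bounded $\phi$ of period $2\pi/M$, the Cauchy–Schwarz inequality therefore gives
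$$\|(K-K_0)\phi\|_\infty\le2\gamma\|\phi\|_\infty/M .$$
Each of the four multipliers computed with $K_0$ thus has a defect of order $1/M$ in $L^\infty(\Gamma)$ for the true problem. By Lemma 3.1, the true functions $z$ differ from the tabulated ones by $O(1/M)$ uniformly. For large $M$ the strict inequalities persist, and (PDAS) has a cycle of length four.

### 5.3. Summary of the results

Under (M), the threshold for global convergence of (SS) is $\gamma=1/\kappa$, and (4.6) describes a region of convergence for every $\gamma$. Example 2 shows that tuning $\sigma$ cannot give unconditional convergence even for the disc, so some change of the method, such as that in (SSP), is necessary for Theorem 4.7. We have not determined the exact threshold of (PDAS) for $\sigma>\gamma^{-1}$. For forms without a maximum principle we have obtained only Proposition 4.8.
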